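# Classes of elliptic PDE solutions: covering numbers, implications for noisy function fitting, and a phase transition in the dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A function observed with noise is often known to satisfy a differential equation whose nonlinearity is unknown. Zhu and Mirzaei bounded the covering numbers of such solution classes for ODEs and proposed the same problem for PDEs. We study bounded solutions of elliptic equations in $d\ge2$ variables, with no boundary condition, measured on an interior cube. We show that:

(1) If a class of uniformly elliptic equations, Lipschitz in the lower order terms, has log covering number $O(\delta^{-p})$, then its strong solutions have log covering number $O(\delta^{-q})$, where $1/q=1/p+2/d$.

(2) For $\Delta u=f(u)+g(x)$, with $f$ unknown, $g$ known, and both having $s\ge1$ bounded derivatives, the log covering number for the worst $g$ has order $\delta^{-1/\kappa}$. Here $\kappa=s+2$ if $d\le s$, $\kappa=s+1+1/d$ if $d=s+1$, and $\kappa=s+2/d$ if $d\ge s+2$.

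(3) For $g=0$, the exponent $1/(s+2)$ is exact when $d\le s$, but in high enough dimension the sup-norm exponent exceeds any given number below $1/(s+1)$.

(4) Under uniform design and Gaussian noise, the minimax mean squared error for the worst $g$ has order $n^{-2\kappa/(2\kappa+1)}$.

In (2) and (4), the bounds match up to constants if $d\ne s+2$ and up to logarithmic factors if $d=s+2$.

## 1 Introduction

Elliptic partial differential equations (PDEs) describe steady chemical concentrations, plasma equilibria, stationary flows, and value functions in stochastic control. In many applications the differential operator is known, while the nonlinearity and the boundary values are not. One observes

$$Y_i=u(X_i)+\varepsilon_i,\qquad i=1,\dots,n,\tag{1}$$

and wants to recover the solution $u$. The attainable accuracy depends on the covering numbers of the class of all functions that solve some admissible equation.

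Zhu and Mirzaei [25] studied these covering numbers for ordinary differential equations (ODEs). Their general bound covers the equations and the initial values separately and then applies Gronwall's inequality. Their sharper bounds place the solutions in a smooth class of univariate functions. They close by suggesting PDE solution classes and fixed point classes as further problems.

Neither argument carries over directly. Boundary values range over an infinite dimensional, noncompact set. Moreover, an ambient class of smooth functions of $d$ variables forgets that the unknown nonlinearity may be univariate. We first ask:

- ***(Question 1)*** *How does the size of a class of elliptic equations control the size of its solution class?*

Our answer needs no smoothness in $x$.

- ***(Theorem 2.1, Corollary 2.1)*** *For bounded strong solutions of uniformly elliptic equations that are Lipschitz in the lower order terms, an entropy exponent $p$ for the equations gives the interior entropy exponent $(1/p+2/d)^{-1}$ for the solutions. This cannot be improved in general.*

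The main part of the paper concerns the semilinear equation

$$\Delta u=f(u)+g(x),\tag{2}$$

where $f$ is unknown, the forcing $g$ is known, and both have $s\geq1$ bounded derivatives. For $g=0$ this is the PDE counterpart of the autonomous ODE in [25]. The unknown is univariate, and solving the equation gains two derivatives. It is therefore natural to expect the entropy $\delta^{-1/(s+2)}$ of a univariate smooth class.

- ***(Question 2)*** *In which dimensions is this expectation correct, and what replaces it in the others?*

The answer involves the exponent

$$\kappa=\kappa(s,d)=\begin{cases}s+2,& d\le s,\\ s+1+1/d,& d=s+1,\\ s+2/d,& d\ge s+2.\end{cases}\tag{3}$$

- ***(Theorem 3.1)*** *For every such $g$, the interior log covering number of the bounded solutions is $O(\delta^{-1/\kappa})$. For the worst $g$ this order is exact, up to a logarithmic factor when $d=s+2$. Thus the univariate bound holds for all $g$ if and only if $d\le s$.*
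- ***(Theorem 3.2)*** *Even when $g=0$, the univariate bound fails in the sup-norm once $d$ is large in terms of $s$.*

Finally, we return to (1).

- ***(Question 3)*** *How accurately can a solution of (2) be recovered?*
- ***(Theorem 3.3)*** *With uniform design on an interior cube and Gaussian noise, the minimax mean squared error for the worst $g$ has order $n^{-2\kappa/(2\kappa+1)}$, up to a logarithmic factor when $d=s+2$.*

The dimension therefore affects the exponent, but it always costs less than two derivatives of $f$.

**Earlier work.** Zhu [24] sharpened the univariate bounds related to [25]. Pan and Bölcskei [16] study the entropy and identifiability of classes of ODEs, and Schötz and Siebel [20] give lower bounds for estimating vector fields. For PDEs, Nickl, van de Geer and Wang [15] obtain rates when the unknown coefficient is a function of all $d$ variables and the boundary data are given. Doumèche [5] studies regression when a given operator has a small residual. Schaeffer [18] relates the size of networks approximating semilinear PDEs to the complexity of the local law. We know of no earlier determination of (3), nor of an example like the one in Theorem 3.2. The sources of our techniques are credited after the statements.

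## 2 A general upper bound on the covering number

**General notation.** Throughout, $d\ge2$, $\Omega=(-1,1)^d$ and $Q_a=[-a,a]^d$. We write $A\lesssim B$ for $A\le CB$, and $A\asymp B$ if both $A\lesssim B$ and $B\lesssim A$. Constants may depend on $s$, $d$, the structural constants, the noise variance, and fixed cubes and cutoffs. They never depend on $\delta,n,f$ or $g$. Unlike [25], we do not track their dependence on $s$. The fundamental solution of $\Delta$ is denoted by $\Gamma$.

**Definition** (covering numbers). $N(\delta,\mathcal T)$ is the least number of balls of radius $\delta$, centered in $\mathcal T$, that cover $\mathcal T$. Allowing other centers changes $\delta$ by at most a factor of two. We write $N_\infty(\delta,\mathcal T;Q_a)$ when the metric is the sup-norm on $Q_a$. The symbols $N_\infty(\delta,\mathcal T)$ and $N_2(\delta,\mathcal T)$ refer to the sup-norm and the $L^2$ norm $|\cdot|_2$ on $Q_{1/2}$. In particular, $N_2\le N_\infty$.

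Let $\mathcal F$ be a class of operators $F[u]=F(D^2u,Du,u,x)$, measurable in $x$. Assume that, for fixed $0<\lambda\le\Lambda$ and all positive semidefinite $M'$,

$$\begin{gathered}\lambda\operatorname{tr}M'\le F(M+M',\xi,z,x)-F(M,\xi,z,x)\le\Lambda\operatorname{tr}M',\\ |F(M,\xi,z,x)-F(M,\xi',z',x)|\le\Lambda(|\xi-\xi'|+|z-z'|).\end{gathered}\tag{4}$$

Let $\mathcal U$ consist of all $u\in W^{2,d}_{\rm loc}(\Omega)$ such that $|u|\le1$ and $F[u]=0$ a.e. for some $F\in\mathcal F$. Equip $\mathcal F$ with the distance $\sup_{u\in\mathcal U}\|F[u]-G[u]\|_{L^\infty(\Omega)}$, which is at most the sup-distance between $F$ and $G$.

**Theorem 2.1.** *Assume (4) and fix $0<a<1$. For all $\epsilon>0$ and $0<\delta<1/2$,*

$$\log N_\infty(\delta,\mathcal U;Q_a)\le\log N(\epsilon,\mathcal F)+C(\epsilon/\delta)^{d/2}+C\log^d(1/\delta).\tag{5}$$

The proof is in Section A.1. The choice $\epsilon=\delta$ gives the analogue of Theorem 2.1 in [25], with $\log^d(1/\delta)$ replacing the cost of the initial values.

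The proof repeats a small gain of regularity on nested domains. For linear equations, this device appears in [1, 2, 10], and Ma [13] obtained an improved exponent for linear approximation. The possibility of approximating rough equations on coarse grids is familiar from numerical homogenization [14].

### 2.1 Implications for nonparametric classes of equations

Taking $\epsilon=\delta^{d/(d+2p)}$ in (5) gives the following.

**Corollary 2.1.** *Assume (4) and $\log N(\epsilon,\mathcal F)\lesssim\epsilon^{-p}$ for $0<\epsilon<1$, where $p>0$. Then*

$$\log N_\infty(\delta,\mathcal U;Q_a)\lesssim\delta^{-q},\qquad \frac1q=\frac1p+\frac2d.$$

For Poisson equations, this is the familiar multiplicativity of entropy numbers [6]. Poisson equations with sources of smoothness $d/p$ also show that $q$ cannot be lowered, by (6) below.

The corollary applies to a fixed point class of the kind suggested in [25]. Consider the Bellman equation

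$$u=\max_{j\le m}\{\operatorname{tr}(A_j(x)D^2u)+b_j(x)\cdot Du+r_j(x)\}.$$

Suppose $m$ is fixed, the $A_j$ and $b_j$ are known, bounded and measurable, and the $A_j$ are uniformly elliptic. If the unknown rewards $r_j$ have $s$ bounded derivatives, then $p=d/s$ and $q=d/(s+2)$. Thus the bounded strong solutions obey the entropy bound for functions with $s+2$ derivatives, without any assumption that they are so smooth.

## 3 Semilinear PDEs with smooth $f$

### 3.1 A summary of results on standard smooth functions

**Definition** (smooth classes). For an integer $s\ge1$, let $\mathcal S_s(\mathbb R^m)$ be the set of functions in $W^{s,\infty}(\mathbb R^m)$ whose derivatives of orders $0,\dots,s$ are bounded by $1$. Our $s$ corresponds to $\beta+1$ in [25]. We write $C_*^t=B^t_{\infty,\infty}$ for the Hölder–Zygmund space.

**Entropy and regularity.** The unit ball of $C_*^t$ on a cube in $\mathbb R^m$ has sup-norm log covering number of order

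$$\delta^{-m/t}\tag{6}$$

for small $\delta$ [6, 11]. The same holds for $\mathcal S_s$ with $t=s$. We also use interior elliptic regularity: if $u$ is bounded and $\Delta u$ is bounded in $C_*^t$, where $t>0$, then $u$ is locally bounded in $C_*^{t+2}$.

**Critical values.** By the Morse–Sard theorem, the critical values of a $C^k$ function on $\mathbb R^d$ form a null set if $k\ge d$. Whitney [21] showed that they can fill an interval if $k<d$. Yomdin [23] made the positive result quantitative by approximating the function with polynomials on small cubes.

### 3.2 Results for PDE solution classes

For $g\in\mathcal S_s(\mathbb R^d)$, define

$$\mathcal U(g)=\{u\in C^2(\Omega):\ |u|\le1,\ \ \Delta u=f(u)+g\text{ for some }f\in\mathcal S_s(\mathbb R)\}.$$

#### 3.2.1 Bounds on covering numbers

**Theorem 3.1** (known forcing). *Let $s\ge1$ and $d\ge2$ be integers, and let $\kappa$ be given by (3). The following hold for all sufficiently small $\delta$.*

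*(i) For every $g\in\mathcal S_s(\mathbb R^d)$, we have $\log N_\infty(\delta,\mathcal U(g))\lesssim\delta^{-1/\kappa}$.*

*(ii) We have*

$$\sup_{g\in\mathcal S_s(\mathbb R^d)}\log N_2(\delta,\mathcal U(g))\gtrsim\begin{cases}\delta^{-1/\kappa},&d\ne s+2,\\ \big(\delta\log^{s(s+2)}(1/\delta)\big)^{-1/\kappa},&d=s+2.\end{cases}$$

*If $d\le s$, this lower bound holds with $g=0$.*

*(iii) There is a $g^*\in\mathcal S_s(\mathbb R^d)$, independent of $\delta$, such that $\log N_2(\delta,\mathcal U(g^*))\gtrsim\delta^{-1/\kappa}\log^{-C}(1/\delta)$.*

The proof is in Sections A.2 and A.3.

**Comparing the three regimes.** The following informal count explains (3). A bump in $f$ of width $h$ can have height $h^s$. If $u$ stays inside the bump throughout a cube of side $r$, the bump moves $u$ by about $h^sr^2$. Where $|\nabla u|\asymp1$, we have $r\asymp h$, and this gives the exponent $s+2$.

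Suppose instead that $u$ has $K$ plateaus of side $r\asymp K^{-1/d}$, whose heights are $h$ apart. Boundedness requires $h\lesssim1/K$, and smoothness requires $h\lesssim r^{s+2}$. Each plateau supplies one independent perturbation. Comparing the two possibilities gives

$$\kappa=\min\Big\{s+2,\ \frac{s\max\{d,s+2\}+2}{d}\Big\}.$$

The main work is to show that no other geometry of the level sets gives a larger class. Following Yomdin [23], we replace a solution by polynomials on small cubes. We then need cancellation estimates that are uniform over all polynomials, however degenerate. We derive them from the preparation theorem of Parusiński [17] and Lion and Rolin [12]. For related uses of that theorem to parametrize sets, see [4]. Our plateaus are sums of univariate staircases, as in Grinberg's version [8] of Whitney's example.

For $d>s$, the lower bounds in Theorem 3.1 use a specially built forcing. The next result shows that dependence on the dimension persists without one.

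**Theorem 3.2** (autonomous PDE). *For every integer $s\ge1$ and every $0<q<1/(s+1)$, there is a $d_0$ such that, for $d\ge d_0$ and all sufficiently small $\delta$,*

$$\log N_\infty(\delta,\mathcal U(0))\gtrsim\delta^{-q}.$$

*If $d\ge230(s+1)^2$, this holds for some $q>1/(s+2)$.*

The proof is in Section A.4. It uses one rapid oscillation of $f$, which acts near many critical manifolds of a harmonic polynomial at once. Each manifold generates a wave in a different direction. The sum of these waves has a large lattice of critical points.

#### 3.2.2 Implications of the previous results

**Problem setup.** In (1), let the $X_i$ be uniform on $Q_{1/2}$ and the $\varepsilon_i$ be $\mathcal N(0,\sigma^2)$, all independent, with $\sigma>0$ fixed. The estimator may use $g$. Put

$$R_n(g)=\inf_{\hat u}\sup_{u\in\mathcal U(g)}\mathbb E|\hat u-u|_2^2 .$$

**Theorem 3.3.** *Let $s\ge1$ and $d\ge2$ be integers, and let $n\ge2$.*

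*(i) For every $g\in\mathcal S_s(\mathbb R^d)$, we have $R_n(g)\lesssim n^{-2\kappa/(2\kappa+1)}$. Least squares over a finite cover of $\mathcal U(g)$ attains this bound.*

*(ii) If $d\ne s+2$, then $\sup_{g\in\mathcal S_s(\mathbb R^d)}R_n(g)\asymp n^{-2\kappa/(2\kappa+1)}$. If $d=s+2$, the lower bound holds with the extra factor $(\log n)^{-2s(s+2)}$. If $d\le s$, it holds with $g=0$.*

*(iii) The fixed forcing $g^*$ satisfies $R_n(g^*)\gtrsim n^{-2\kappa/(2\kappa+1)}(\log n)^{-C}$.*

The proof is in Section A.5. All three regimes occur in three dimensions. The table compares their rates with the standard rate for $(s+2)$-smooth functions of three variables.

| $s$ | $\kappa(s,3)$ | Rate for the worst $g$ | Rate from smoothness alone |
|---|---|---|---|
| 1 | $5/3$ | $n^{-10/13}$, up to logarithms | $n^{-2/3}$ |
| 2 | $10/3$ | $n^{-20/23}$ | $n^{-8/11}$ |
| 3 | $5$ | $n^{-10/11}$ | $n^{-10/13}$ |

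## 4 Conclusion

For a semilinear elliptic equation with an unknown smooth nonlinearity and the worst known smooth forcing, we have found the entropy exponent and the minimax exponent for all $s\ge1$ and $d\ge2$. Solving the equation gains two derivatives when $d\le s$. When $d\ge s+2$, it gains only the $2/d$ derivatives that Corollary 2.1 guarantees in general.

Several questions remain open. We have not found the exact logarithmic factor at $d=s+2$. For $g=0$ and $d>s$, we have only bounds on the exponent. Theorem 3.2 concerns the sup-norm, so it does not decide whether the univariate mean squared error rate fails without forcing. Finally, we make no claim that our estimator can be computed efficiently.

---

# Supplementary materials

## A Proofs for the main results

### A.1 Theorem 2.1

Each $u\in\mathcal U$ satisfies $|F[u]|\le\epsilon$ for some $F$ in an $\epsilon$-cover of $\mathcal F$. The theorem therefore follows from the next lemma.

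**Lemma A.1.** *Let $F$ satisfy (4), and fix $0<a<b\le1$ and $B\ge1$. Let $\mathcal V$ consist of all $u\in W^{2,d}_{\rm loc}(\operatorname{int}Q_b)$ with $|u|\le B$ and $|F[u]|\le\epsilon$ a.e. For $0<\delta<1/2$,*

$$\log N_\infty(\delta,\mathcal V;Q_a)\lesssim(\epsilon/\delta)^{d/2}+\log^d(1/\delta).$$

**Proof.** By (4), the difference $w$ of two members of $\mathcal V$ solves a linear uniformly elliptic equation with bounded measurable coefficients and right side bounded by $2\epsilon$. The Krylov–Safonov estimate [7, Corollary 9.24] gives an $\alpha>0$ such that

$$\operatorname{osc}_{B(x,\theta r)}w\le C\theta^\alpha\Big(\sup_{B(x,r)}|w|+r^2\epsilon\Big)\tag{7}$$

for all interior balls and all $0<\theta<1$.

Put $L=\lceil\log_2(2B/\delta)\rceil$, $\eta=(b-a)/L$, $E_j=2B2^{-j}$ and $Q^j=Q_{b-j\eta}$, with $Q^0$ taken open. We construct successively finer partitions of $\mathcal V$ whose cells at step $j$ have diameter at most $E_j$ on $Q^j$. At step $0$, one cell suffices.

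Let $h_j=\min\{1,(E_j/\epsilon)^{1/2}\}$. For $x\in Q^{j+1}$, set

$$r(x)=\min\{h_j,\tfrac12\operatorname{dist}(x,\partial Q^j)\}.$$

By (7), for a small fixed $\theta$, the difference of two members of one cell oscillates by at most $E_j/4$ on $B(x,\theta r(x))$.

We can cover $Q^{j+1}$ with $O(h_j^{-d}+\eta^{1-d})$ such balls. Indeed, the points with $r(x)=h_j$ need $O(h_j^{-d})$ balls. The remaining points at distance between $t$ and $2t$ from $\partial Q^j$ need $O(t^{1-d})$ balls, and we sum over dyadic $t\gtrsim\eta$.

At each center, the values taken by a cell lie in an interval of length $E_j$. Divide this interval into four equal parts, and split the cell accordingly. Each new cell has diameter at most $E_j/2$ on $Q^{j+1}$.

After $L$ steps, the diameters on $Q_a$ are at most $\delta$. The logarithm of the number of cells is at most

$$C\sum_{j<L}\big((\epsilon/E_j)^{d/2}+L^{d-1}\big)\lesssim(\epsilon/\delta)^{d/2}+L^d.\qquad\square$$

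### A.2 Theorem 3.1(i)

From now on, $k=s+2$.

#### A.2.1 Main argument

By (6), Corollary 2.1 applies to (2) with $p=1/s$. It gives the exponent $1/(s+2/d)$ on every $Q_a$, which proves the claim for $d\ge s+2$.

For $d\le s+1$, we first freeze the solution inside the nonlinearity. Given $\chi\in C_c^\infty(\Omega)$ and $v\in\mathcal U(g)$, define the linear map

$$\mathcal A_vf=\Gamma*\big(\chi\,f(v)\big).$$

**Lemma A.2.** *If $2\le d\le s+1$, then $\log N_\infty(\delta,\mathcal A_v\mathcal S_s(\mathbb R);Q_1)\lesssim\delta^{-1/\kappa}$, uniformly in $g\in\mathcal S_s(\mathbb R^d)$ and $v\in\mathcal U(g)$.*

Assume the lemma. Suppose that $\log N_\infty(\delta,\mathcal U(g);Q_b)\le C_b\delta^{-p}$ for every $b<1$. Fix $a<b<1$ and take $\chi=1$ on $Q_b$.

Partition $\mathcal U(g)$ into at most $\exp(C\epsilon^{-p})$ cells of diameter at most $\epsilon$ on $Q_b$. Choose a representative $v$ in each cell. If $u$ belongs to that cell and has nonlinearity $f$, then $w=u-\mathcal A_vf$ is uniformly bounded, and

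$$|\Delta w-g|=|f(u)-f(v)|\le\epsilon\quad\text{on }Q_b.$$

Cover $\mathcal A_vf$ by Lemma A.2 and $w$ by Lemma A.1. This gives

$$\log N_\infty(\delta,\mathcal U(g);Q_a)\lesssim\epsilon^{-p}+\delta^{-1/\kappa}+(\epsilon/\delta)^{d/2}+\log^d(1/\delta).$$

Since $d\kappa>2$, we may take $\epsilon=\delta^{1-2/(d\kappa)}$. On every $Q_a$, this replaces the exponent $p$ with

$$\max\Big\{\frac1\kappa,\ \Big(1-\frac{2}{d\kappa}\Big)p\Big\}.$$

Starting from $p=1/(s+2/d)$, finitely many repetitions reach $1/\kappa$. $\square$

#### A.2.2 Lemma A.2

Put $\mu=5/2$ if $s\ge2$, and $\mu=7/4$ if $s=1$. Let $\nu=\min\{\mu,2\}$. Note that $\mu+1<\min\{k,4\}$.

**Step 1: polynomial approximation.** Bootstrapping (2) bounds $v$ locally in $C^{s+1}$. Hence $f(v)+g$ is locally bounded in $W^{s,\infty}$, and $v$ is locally bounded in $C_*^k$.

Fix a dyadic $R_0<1$ so small that all dyadic cubes of side at most $R_0$ meeting $\operatorname{supp}\chi$ lie in a fixed compact subset of $\Omega$. For each such cube $I=x_I+R[0,1]^d$, there is a polynomial $P_I$ of degree at most $k$ with

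$$\|(v-P_I)(x_I+R\,\cdot)\|_{C^{\mu+1}([0,1]^d)}\le C_1R^k.\tag{8}$$

To see this, cut off $v$ and split its Littlewood–Paley series at frequency $1/R$. The rescaled high frequency part has norm

$$\lesssim\sum_{2^jR>1}2^{-jk}(2^jR)^{\mu+1}\lesssim R^k.$$

The low frequency part has derivatives of order $k+1$ bounded by $C/R$. Take $P_I$ to be its Taylor polynomial of degree $k$.

Apply Lemma B.2 to each $P_I(x_I+R\,\cdot)$. Let $Z_R$ be the union of the resulting exceptional sets. Then $|Z_R|\lesssim R^{-d}$.

**Step 2: cancellation away from $Z_R$.** Let $\rho$ be a smooth radial probability density supported in the unit ball, and let $\rho_r=r^{-d}\rho(\cdot/r)$. Put $K_r=\Gamma*(\rho_{r/2}-\rho_r)$. By the mean value property and scaling, $K_r$ is supported in $B(0,r)$ and $|D^jK_r|\lesssim r^{2-d-j}$. Moreover,

$$\Gamma=\Gamma*\rho_R+\sum_{r\le R}K_r,\tag{9}$$

where the sum runs over dyadic $r$.

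Fix a continuous orthonormal wavelet $\psi$, supported in $[-C_\psi,C_\psi]$, with at least $\max\{s,3\}$ vanishing moments. Write $\psi_{h,l}(t)=\psi(t/h-l)$. Its support lies in $S_l=[lh-C_\psi h,\,lh+C_\psi h]$.

Let $\tau=R^k$ and $h\le\tau$. We claim the following for a large constant $C_0$. If $\varphi=\sum_lc_l\psi_{h,l}$ involves only indices with $\operatorname{dist}(lh,Z_R)\ge C_0\tau$, then

$$\|K_r*(\chi\varphi(v))\|_\infty\lesssim r^2\min\Big\{1,\Big(\frac{Rh}{r\tau}\Big)^\mu\Big\}\max_l|c_l|,\qquad r\le R.\tag{10}$$

The bound by $r^2\max_l|c_l|$ is immediate, so assume $r\ge Rh/\tau$. Fix a point $x$, a cube $I$ of side $R$, and an index $l$. Put $G(y)=\chi(y)K_r(x-y)$ and

$$T'=[lh-C_0\tau/2,\ lh+C_0\tau/2].$$

For large $C_0$, (8) shows that $y\in I$ and $v(y)\in S_l$ imply $P_I(y)\in T'$. Lemma B.2, rescaled to $I$, therefore expresses $\int_IG\,\psi_{h,l}(v)$ as a sum of integrals over $w\in(0,1)^{d-1}$ of

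$$\int_{T'}\psi_{h,l}\big(v(\Phi(t,w))\big)\,G(\Phi(t,w))\,J(t,w)\,dt.\tag{11}$$

On $T'$, for $1\le j\le4$,

$$|\partial_t^j\Phi|\le CR(C_0\tau)^{-j},\qquad|\partial_t^jJ|\le CJ(C_0\tau)^{-j},$$

with $C$ independent of $C_0$. In particular, for fixed $w$, all values of $J$ on $T'$ are comparable to a single number $J_0$.

Set $V(t)=v(\Phi(t,w))=t+(v-P_I)(\Phi(t,w))$. By (8), $|V-t|\le C_1\tau$. For large $C_0$, we also have $|V'-1|\le1/2$, and $V(T')$ contains $S_l$. Fix such a $C_0$. When $t$ and $V$ are measured in units of $\tau$, the derivatives of $V$ and of its inverse have bounded $C^\mu$ norms, again by (8).

Changing variables turns (11) into

$$\int\psi_{h,l}(V)H(V)\,dV,\qquad H=G(\Phi)\,J\,\frac{dt}{dV}.$$

Now measure the variables in the smaller unit $\ell=r\tau/R$, so that $h\le\ell\le\tau$. In this unit, the $j$th derivative of $\Phi/r$ is $O((r/R)^{j-1})=O(1)$. Consequently $H$ has $C^\mu$ norm $O(r^{2-d}J_0)$. Subtracting a Taylor polynomial and using the vanishing moments bounds (11) by

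$$Cr^{2-d}(h/\ell)^\mu\,hJ_0.$$

The arc $\{\Phi(t,w):V(t)\in S_l\}$ has length $O(Rh/\tau)=O(r)$. If (11) is nonzero, this arc lies in $B(x,Cr)$. Also, $hJ_0\asymp\int_{\{V\in S_l\}}J\,dt$. Integrating over $w$ and using the integration formula of Lemma B.2 again, we obtain

$$\Big|\int_IG\,\psi_{h,l}(v)\Big|\lesssim r^{2-d}(h/\ell)^\mu\,\big|\{y\in I\cap B(x,Cr):v(y)\in S_l\}\big|.$$

The intervals $S_l$ have bounded overlap. Summing over $l$ and $I$ proves (10).

Summing (10) over $r$, and recalling that $\mu\ne2$, gives

$$\Big\|\sum_{r\le R}K_r*(\chi\varphi(v))\Big\|_\infty\lesssim R^2(h/R^k)^\nu\max_l|c_l|.\tag{12}$$

**Step 3: assigning a spatial scale to each wavelet.** On $[-1,1]$, expand $f\in\mathcal S_s(\mathbb R)$ into finitely many scaling functions and a series $\sum c_{h,l}\psi_{h,l}$. Here $h\le1$ is dyadic, $|c_{h,l}|\lesssim h^s$, and there are $O(1/h)$ indices at level $h$. The scaling functions contribute $O(\log(1/\delta))$ to the entropy, so we omit them.

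Let $R(h,l)$ be the largest dyadic $R\le R_0$ such that

$$R^k<h\qquad\text{or}\qquad\operatorname{dist}(lh,Z_R)\ge C_0R^k.$$

This assignment depends on $v$ but not on $f$. Let $\varphi_{R,h}$ be the part of the series at level $h$ with $R(h,l)=R$.

If $R(h,l)=R<R_0$, maximality gives $h\le(2R)^k$ and $\operatorname{dist}(lh,Z_{2R})<C_0(2R)^k$. Thus every nonempty block satisfies

$$h\lesssim R^k,\qquad\#\{l:R(h,l)=R\}\lesssim R^{-d}\,\frac{R^k}{h}.\tag{13}$$

Both statements also hold for $R=R_0$, since $R_0$ is fixed.

Estimate (12) holds for every block. If $h\le R^k$, this is Step 2. Otherwise $h\asymp R^k$, and no cancellation is needed.

By (9), the remaining part of $\mathcal A_vf$ equals

$$\Gamma*\sum_RF_R+\sum_{R,h}W_{R,h},$$

where

$$F_R=\rho_R*\Big(\chi\sum_h\varphi_{R,h}(v)\Big),\qquad W_{R,h}=\sum_{r\le R}K_r*(\chi\varphi_{R,h}(v)).$$

**Step 4: counting.** Put $\kappa_1=(ks+2)/d$ and $\kappa_2=s+\nu$. If $2\le d\le s$, then $\kappa_1>\kappa_2=\kappa$. If $d=s+1$, then $\kappa=\kappa_1<\kappa_2$; this includes $s=1$, where the two numbers are $5/2$ and $11/4$.

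By (13), $|\sum_h\varphi_{R,h}|\lesssim R^{ks}$. Hence $\|D^jF_R\|_\infty\le C_jR^{ks-j}$ for every $j$. It follows that $\sum_RF_R$ is bounded in $C_*^{ks}$, and its support lies in a fixed compact set. So $\Gamma*\sum_RF_R$ is bounded in $C_*^{ks+2}(Q_1)$. By (6), this part has entropy $O(\delta^{-1/\kappa_1})$.

For the other part, index the blocks by integers $i,j\ge0$, where $R=2^{-i}$ and $R^k/h=2^{j-j_0}$ for a fixed $j_0$. By (13), $W_{R,h}$ lies in a subspace of dimension $O(2^{di+j})$ that does not depend on $f$. By (12),

$$\|W_{R,h}\|_\infty\lesssim h^sR^2(h/R^k)^\nu\asymp2^{-\kappa_1di-\kappa_2j}=2^{-\kappa(di+j)}\,2^{-\gamma e}.$$

Here $\gamma>0$ is a constant, $e=i$ if $\kappa_1>\kappa_2$, and $e=j$ otherwise.

For fixed $e$, each value of $di+j$ occurs at most once. Lemma B.3 therefore covers the sum of these blocks, to accuracy $c\delta2^{-\gamma e/2}$, with entropy $O(\delta^{-1/\kappa}2^{-\gamma e/(2\kappa)})$. Both the errors and the entropies are summable in $e$. This proves the lemma. $\square$

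### A.3 Theorem 3.1(ii) and (iii)

**Lemma A.3.** *There is a $c_0=c_0(s,d)>0$ with the following property. Let $v\in C^2(\Omega)$ satisfy $|v|\le1/2$ and $\Delta v=f_0(v)+g$, where $f_0\in c_0\mathcal S_s(\mathbb R)$. Let $0<h\le1$ and $K\ge8$. Let $t_1,\dots,t_K$ be at least $4h$ apart, with $f_0=0$ on each $[t_j-h,t_j+h]$.*

*Suppose that $|v-t_j|\le h/2$ on a set $E_j\subset Q_{1/2}$ of volume $V/K>0$, which is a union of cubes of side $r$ with disjoint interiors. Then $\mathcal U(g)$ contains*

- *$2^K$ functions at pairwise sup-distance $\gtrsim h^sr^2$ on $Q_{1/2}$;*
- *at least $2^{K/8}$ functions at pairwise $L^2$ distance $\gtrsim h^sr^2\sqrt V$ on $Q_{1/2}$.*

**Proof.** Fix $\vartheta\in C_c^\infty((-2,2))$ equal to $1$ on $[-1,1]$. For $\omega\in\{0,1\}^K$, put

$$f_\omega(t)=f_0(t)+ch^s\sum_j\omega_j\,\vartheta\Big(\frac{t-t_j}{h}\Big).$$

If $c$ and $c_0$ are small, then $f_\omega\in\mathcal S_s(\mathbb R)$, and

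$$w\mapsto\Gamma*\big(\mathbf 1_\Omega\,[f_\omega(v+w)-f_0(v)]\big)$$

is a contraction on bounded continuous functions on $\Omega$. Its fixed point satisfies $\|w\|_\infty\le Cch^s\le h/2$. Thus $u_\omega=v+w$ belongs to $\mathcal U(g)$, and $f_\omega(u_\omega)=ch^s\omega_j$ on $E_j$.

If $\omega_j\ne\omega'_j$, then $\Delta(u_\omega-u_{\omega'})$ equals the constant $\pm ch^s$ on $E_j$. Test this identity against a rescaled nonnegative bump on any cube $I$ of $E_j$. This gives

$$|I|^{-1}\int_I|u_\omega-u_{\omega'}|\gtrsim h^sr^2,$$

which proves the first claim. For the second, the Varshamov–Gilbert bound provides $2^{K/8}$ vectors at pairwise Hamming distance at least $K/8$. Apply the Cauchy–Schwarz inequality on each cube and sum. $\square$

In the rest of this section, $f_0=0$.

**The case $d\le s$.** Take $g=0$, $v=x_1/2$ and $r=1/(4K)$. Cut $Q_{1/2}$ into slabs of width $r$ orthogonal to the first axis, and keep every fourth slab. The lemma applies with $h=r/2$ and $V=1/4$. It gives $2^{K/8}$ solutions at $L^2$ distance $\gtrsim K^{-(s+2)}$.

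**The case $d\ge s+1$.** For a large integer $J$, put

$$\Sigma_J=\sum_{j=1}^J2^{j(1-d/k)},\qquad w_j=2^{-jd/k}/\Sigma_J.$$

In $[-1/2,1/2]$, place $2^J$ intervals of length $r=2^{-J-1}$, labeled by the words $(b_1,\dots,b_J)\in\{0,1\}^J$ in lexicographic order. Separate consecutive intervals by a gap of length $w_j$ if their labels first differ in position $j$. There are $2^{j-1}$ such gaps. The gaps therefore have total length $1/2$, and everything fits.

Let $W$ equal $\sum_jb_j2^{-dj}$ on the interval labeled $(b_j)$. Interpolate across each gap with a rescaled copy of a fixed smooth step, and extend $W$ by constants. The increment across a gap of length $w_j$ is at most $2^{-dj}$. So all derivatives of $W$ up to order $k$ are $O(\Sigma_J^k)$. Set

$$v_J(x)=c\,\Sigma_J^{-k}\sum_{i=1}^d2^{i-1}W(x_i),\qquad g=\Delta v_J.$$

For small $c$, we have $|v_J|\le1/2$ and $g\in\mathcal S_s(\mathbb R^d)$.

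The function $v_J$ is constant on each of $K=2^{dJ}$ cubes of side $r$, whose total volume is $2^{-d}$. By uniqueness of finite binary expansions, its values on these cubes are distinct multiples of $4h:=c\,\Sigma_J^{-k}2^{-dJ}$. Now

$$h\asymp\begin{cases}2^{-kJ},&d<k,\\ J^{-k}2^{-dJ},&d=k,\\ 2^{-dJ},&d>k.\end{cases}$$

Lemma A.3 thus gives $2^{K/8}$ solutions at $L^2$ distance

$$\gtrsim h^sr^2\asymp\begin{cases}K^{-\kappa},&d\ne s+2,\\ K^{-\kappa}(\log K)^{-s(s+2)},&d=s+2.\end{cases}\tag{14}$$

The available values of $K$ form a geometric sequence, so (ii) follows for all small $\delta$.

**A single forcing.** If $d\le s$, take $g^*=0$. Otherwise, choose disjoint cubes $x_J+\lambda_J\Omega\subset Q_{1/2}$ with $\lambda_J\asymp J^{-2}$. Fix $\chi\in C_c^\infty(\Omega)$ equal to $1$ on $Q_{1/2}$, and put

$$v^*(x)=c'\sum_J\lambda_J^k\,(\chi v_J)\Big(\frac{x-x_J}{\lambda_J}\Big),\qquad g^*=\Delta v^*.$$

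The summands have disjoint supports and uniformly bounded derivatives up to order $k$. For small $c'$, we therefore have $|v^*|\le1/2$ and $g^*\in\mathcal S_s(\mathbb R^d)$.

For every large $J$, the function $v^*$ has $K=2^{dJ}$ plateaus as above. The quantities $h,r,V$ are multiplied by factors of order $\lambda_J^k,\lambda_J,\lambda_J^d$, respectively. Lemma A.3 gives $2^{K/8}$ solutions at $L^2$ distance $\gtrsim K^{-\kappa}(\log K)^{-C}$, which proves (iii). $\square$

### A.4 Theorem 3.2

Fix an integer $b\ge2$ and put $m=b(b-1)/2$. A solution remains a solution when unused variables are added, so it suffices to treat $d=2b+m$. Write points as $(z,x)$, where $z\in\mathbb C^b$ and $x=(x_{ij})_{i<j}\in\mathbb R^m$.

For small $\eta>0$, define the harmonic polynomial

$$v_0(z,x)=\sum_i\operatorname{Re}(3\eta z_i^2-2z_i^3)+\eta^4\sum_{i<j}x_{ij}\operatorname{Re}z_i\operatorname{Re}z_j.$$

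Fix $\vartheta_0\in C_c^\infty((3/2,5/2))$ with $\vartheta_0(2)=1$, and put

$$f_0(t)=a\,\vartheta_0(t/\eta^3)\cos\big(\eta^{-7}(t-2\eta^3)\big),\qquad a=\eta^{7s+4b+10}.$$

All derivatives of $f_0$ up to order $s$ tend to zero uniformly as $\eta\to0$. Let $\chi$ be a smooth cutoff that equals $1$ on $Q_1$ and is supported in $Q_2$.

**Step 1: a sum of waves.** Let $\widetilde w=\Gamma*(\chi f_0(v_0))$. We claim that, uniformly for $x\in[-1/2,1/2]^m$,

$$\widetilde w(0,x)=-\varrho\Big(\sum_{i<j}\cos(x_{ij}/\eta)+o(1)\Big),\qquad\varrho=c_b\,a\,\eta^{4b+2},\tag{15}$$

where $c_b>0$.

Write the integration point as $(\eta\zeta,x')$, with $x'=x+\eta\xi$. Then

$$\widetilde w(0,x)=a\eta^2\iint\Gamma(\zeta,\xi)\,\chi(\eta\zeta,x')\,\vartheta_0(S)\cos\big(\eta^{-4}(S-2)\big)\,d\zeta\,d\xi,$$

where

$$S(\zeta)=\sum_i\operatorname{Re}(3\zeta_i^2-2\zeta_i^3)+\eta^3\sum_{i<j}x'_{ij}\operatorname{Re}\zeta_i\operatorname{Re}\zeta_j.$$

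The first sum has critical set $\{0,1\}^b$. At each critical point, its Hessian has eigenvalues $\pm6$ and signature zero, and its value is the number of coordinates equal to $1$.

The point $x'$ is bounded on the support of $\chi$. Hence $S$ has one nondegenerate critical point within $O(\eta^3)$ of each point of $\{0,1\}^b$. Outside small fixed neighborhoods of these points, $|\nabla S|\gtrsim1+|\zeta|^2$.

The factor $\vartheta_0(S)$ retains only the critical points near the vectors $\zeta^{ij}$ whose ones are in positions $i$ and $j$. The corresponding critical values are $2+\eta^3x'_{ij}+O(\eta^6)$. This factor also vanishes near $\zeta=0$. On its support, every $\zeta$-derivative of $\Gamma$ is therefore $O((1+|\xi|)^{2-d})$.

Away from the critical points, integrate by parts in $\zeta$. The field $\nabla S/|\nabla S|^2$ has bounded derivatives there. Since $|\zeta|\lesssim1/\eta$, each derivative of $\vartheta_0(S)$ costs at most $C\eta^{-2}$. Each integration by parts thus gains $\eta^2$, and this region contributes $O(\eta^N)(1+|\xi|)^{2-d}$ for every $N$.

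Near the critical points, apply stationary phase [9, Theorem 7.7.5]. The integral over $\zeta$ becomes

$$\Big(\frac{2\pi\eta^4}{6}\Big)^b\sum_{i<j}\Gamma(\zeta^{ij},\xi)\,\chi(\eta\zeta^{ij},x')\cos\Big(\frac{x_{ij}}\eta+\xi_{ij}\Big)+O(\eta^{4b+2})(1+|\xi|)^{2-d}.$$

Because $d-2>m$, the weight $(1+|\xi|)^{2-d}$ is integrable. When integrating over $\xi$, we may therefore replace $\chi$ with $1$, at a cost of $o(\eta^{4b})$.

Finally, $\Gamma(\zeta^{ij},\xi)$ is a negative multiple of $(2+|\xi|^2)^{1-d/2}$. The latter is a positive mixture of centered Gaussians, so its Fourier transform is radial and strictly positive. This proves (15).

**Step 2: exact solutions with many critical points.** For $\theta\in[-\varrho,\varrho]^m$, solve

$$u_\theta=v_0+\theta\cdot x+w_\theta,\qquad w_\theta=\Gamma*(\chi f_0(u_\theta))$$

on $Q_2$ by contraction. This is possible because $\|f_0'\|_\infty\lesssim a\eta^{-7}$. Then $\Delta u_\theta=f_0(u_\theta)$ in $\Omega$. By the implicit function theorem and elliptic regularity, $u_\theta$ is jointly smooth in $(\theta,z,x)$. The fixed point equation gives

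$$\|w_\theta\|_{C^1}\lesssim a,\qquad\|w_\theta\|_{C^2}+\|\partial_\theta w_\theta\|_\infty\lesssim a\eta^{-7},\qquad\|w_\theta-\widetilde w\|_\infty\lesssim a^2\eta^{-7}=o(\varrho).$$

For $|z|\le c\eta$ with $c$ small, the $z$-Hessian of $u_\theta$ is a small relative perturbation of $\eta\operatorname{diag}(6,-6,\dots,6,-6)$. Also, $\nabla_zu_\theta(0,x)=O(a)$. Hence $\nabla_zu_\theta$ has a unique zero $z(x,\theta)$ in this ball. It depends smoothly on $(x,\theta)$ and is $O(a/\eta)$.

Put $U(x,\theta)=u_\theta(z(x,\theta),x)$. Then $U=u_\theta(0,x)+O(a^2/\eta)$. By (15) and the chain rule,

$$U(x,\theta)=\theta\cdot x-\varrho\Big(\sum_{i<j}\cos(x_{ij}/\eta)+o(1)\Big),\qquad\partial_\theta U=x+O(\eta).\tag{16}$$

Fix a large integer $L$. Let $x^1,\dots,x^K$ be the points of $\eta(\pi+2\pi L\mathbb Z)^m$ in $[-1/4,1/4]^m$, so that $K\asymp\eta^{-m}$. Let $M_l(\theta)$ be the maximum of $U(\cdot,\theta)$ on $x^l+[-\eta,\eta]^m$.

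On this cube, $\theta\cdot x$ varies by $O(\varrho\eta)$. The cosine term in (16) is smaller on the boundary than at the center by at least $\varrho(1-\cos1)$. The maximum is therefore attained in the interior. It follows that $M_l(\theta)=O(\varrho)$ is a critical value of $u_\theta$.

**Step 3: separating the critical values.** By (16), $M_l(\theta)-\theta\cdot x^l$ is $C\eta$-Lipschitz in $\theta$, with $C$ independent of $L$. For large $L$ and $l\ne l'$, the difference $M_l-M_{l'}$ is thus monotone in some coordinate of $\theta$, with slope at least $\eta$ in absolute value. If $\theta$ is uniform on $[-\varrho,\varrho]^m$, then

$$\mathbb P\big(|M_l-M_{l'}|<4h\big)\le\frac{4h}{\eta\varrho}.$$

Choose

$$h=\frac{\eta\varrho}{8K}\asymp\eta^{m+7s+8b+13}.$$

Each $M_l$ then has probability at most $1/2$ of being within $4h$ of another. For some $\theta$, at least $K/2$ critical values are consequently $4h$-separated.

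The Hessian of $u_\theta$ is bounded. On a cube of side $r=c\sqrt h$ around each selected critical point, $u_\theta$ stays within $h/2$ of the critical value. Moreover, $f_0$ vanishes within $h$ of these values, since $\varrho+h=o(\eta^3)$.

Divide $u_\theta$ by a fixed constant so that it is bounded by $1/2$, and rescale $f_0$ and $h$ accordingly. Lemma A.3 gives

$$\log N_\infty(ch^{s+1},\mathcal U(0))\gtrsim\eta^{-m}.$$

Since $\eta$ is arbitrary, the conclusion holds for all small $\delta$ with exponent

$$q_b=\frac{m}{(s+1)(m+7s+8b+13)}.$$

This tends to $1/(s+1)$ as $b\to\infty$. For $b=20(s+1)$, we have $m>(s+1)(7s+8b+13)$, and hence $q_b>1/(s+2)$. In that case $2b+m\le230(s+1)^2$. $\square$

### A.5 Theorem 3.3

Put $\epsilon_n=n^{-\kappa/(2\kappa+1)}$. By Theorem 3.1(i), $\mathcal U(g)$ has an $\epsilon_n$-cover $\Pi$ with $\log|\Pi|\lesssim n\epsilon_n^2$. For a finite class bounded by $1$, the least squares estimator satisfies

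$$\mathbb E|\hat u-u|_2^2\lesssim\min_{u'\in\Pi}|u'-u|_2^2+\frac{1+\log|\Pi|}{n};$$

see [19, Lemma 4]. This proves (i).

For the lower bounds, we use the method of Yang and Barron [22]. Draw $u$ uniformly from one of the $L^2$ packings in Section A.3. Comparing the law of the data with the uniform mixture over $\Pi$ bounds the mutual information by

$$\log|\Pi|+\frac{n\epsilon_n^2}{2\sigma^2}\le Cn^{1/(2\kappa+1)},$$

where $C$ does not depend on $g$.

The packing has at least $2^{K/8}$ elements. Choose $K\asymp n^{1/(2\kappa+1)}$ with a sufficiently large constant. By Fano's inequality, every rule for identifying the packing element errs with probability at least $1/2$. Hence $R_n(g)$ is at least a constant times the squared separation. The separations obtained in Section A.3 give (ii) and (iii). $\square$

## B Supporting lemmas and proofs

Below, "subanalytic" means globally subanalytic. This class contains all semialgebraic sets and functions. We use the preparation theorem of [12, 17] in the form stated in [3, Theorem 2.4].

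**Theorem B.1** (preparation). *Let finitely many subanalytic functions be given on a subanalytic set $X\subset\mathbb R^N\times\mathbb R$, with coordinates $(x,y)$. Then $X$ has a finite partition into subanalytic graphs $\{x\in B,\ y=a(x)\}$ and bands $\{x\in B,\ a(x)<y<b(x)\}$. Here $a,b$ are analytic and subanalytic on $B$, or infinite.*

*For each band, there is a subanalytic function $\theta$ on $B$, with $\theta(x)\notin(a(x),b(x))$, such that each given function has the form*

$$a_0(x)|y-\theta(x)|^{r_0}\,U\big(a_1(x)|y-\theta(x)|^{r_1},\dots,a_M(x)|y-\theta(x)|^{r_M}\big)\tag{17}$$

*on the band. The $a_i$ are subanalytic and the $r_i$ are rational. The argument of $U$ is bounded, and $U$ is analytic and nonzero near the closure of the range of that argument.*

**Lemma B.2** (integration across the level sets of a polynomial). *There is a $C=C(d,k)$ with the following property. For every polynomial $P$ of degree at most $k$ on $\mathbb R^d$, there is a nonempty set $Z\subset\mathbb R$ with $|Z|\le C$. For each component $T$ of $\mathbb R\setminus Z$, there are at most $C$ pairs of measurable maps*

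$$\Phi:T\times(0,1)^{d-1}\to[0,1]^d,\qquad J:T\times(0,1)^{d-1}\to(0,\infty),$$

*of class $C^4$ in the first variable, such that $P(\Phi(t,w))=t$ and*

$$|\partial_t^j\Phi|\le\frac{C}{\operatorname{dist}(t,Z)^j},\qquad|\partial_t^jJ|\le\frac{CJ}{\operatorname{dist}(t,Z)^j},\qquad1\le j\le4.$$

*Moreover, for every bounded Borel function $G$,*

$$\int_{[0,1]^d\cap\{P\in T\}}G\,dx=\sum_{(\Phi,J)}\int_{(0,1)^{d-1}}\int_TG(\Phi(t,w))\,J(t,w)\,dt\,dw.$$

**Proof.** Call a $C^4$ function $H$ on $T$ *controlled* if

$$|H^{(j)}(t)|\le C|H(t)|\operatorname{dist}(t,Z)^{-j},\qquad1\le j\le4.$$

By the product and chain rules, the following operations preserve control, with a new constant:

- products, and sums of functions having the same sign;
- fixed powers of the absolute value of a nonvanishing function;
- substitution of bounded controlled functions into a function $U$ as in (17).

Control is also preserved when $Z$ is enlarged.

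*Claim.* Let $X\subset\mathbb R^p\times\mathbb R\times[0,1]^N$ be subanalytic, with coordinates $(c,t,y)$. Let finitely many subanalytic functions $\phi_i$ be given on $X$. For every $c$, there is a nonempty set $Z$ of bounded cardinality such that, for each component $T$ of $\mathbb R\setminus Z$, there are boundedly many maps $\Psi:T\times(0,1)^N\to[0,1]^N$ with these properties:

1. For each $t\in T$, the maps $\Psi(t,\cdot)$ are diffeomorphisms onto disjoint subsets of the fiber $X_{c,t}$. Their images cover the fiber up to a null set.
2. For each $w$, the functions $t\mapsto\phi_i(c,t,\Psi(t,w))$ and $t\mapsto\det D_w\Psi(t,w)$ are controlled.

All bounds are independent of $c$ and $w$.

We prove the claim by induction on $N$. For $N=0$, regard $(0,1)^0$ as a point of mass one, and apply Theorem B.1 in the variable $t$. For fixed $c$, let $Z$ contain $0$, the points coming from graphs, the finite endpoints of the bands, and the centers $\theta(c)$. Each $T$ either misses $X_c$ or lies in one band. In the latter case $|t-\theta(c)|\ge\operatorname{dist}(t,Z)$, so $t-\theta(c)$ is controlled. By (17), so is each $\phi_i$.

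For $N\ge1$, apply Theorem B.1 in the variable $y_N$. The graphs are null in every fiber and can be discarded. The bands have finite walls $a<b$. After splitting their bases, we may assume that on each base either $\theta\le a$ throughout or $\theta\ge b$ throughout.

Apply the induction hypothesis to each base, with the functions $a-\theta$, $b-\theta$, $b-a$ and all the coefficients in (17). Let $Z$ be the union of the resulting sets. Extend each resulting map $\Psi'$ by

$$\Psi(t,w',w_N)=\big(\Psi'(t,w'),\ (1-w_N)a+w_Nb\big),$$

where $a,b$ are evaluated at $(c,t,\Psi'(t,w'))$. Property 1 is immediate. For fixed $w$,

$$y_N-\theta=(1-w_N)(a-\theta)+w_N(b-\theta)$$

is a nonvanishing sum of controlled functions of the same sign. Hence it is controlled, and (17) shows that each $\phi_i$ is controlled. The determinant is $(b-a)\det D_{w'}\Psi'$, which is also controlled. This proves the claim.

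We now deduce the lemma. If $P$ is constant, let $Z$ consist of its value. Otherwise, relabel the coordinates so that $\partial_dP\not\equiv0$. Let $c$ denote the coefficient vector of $P$, and write $x=(y,x_d)$.

For $1\le l\le k$, let $X_l$ be the set of $(c,t,y)$, with $y\in(0,1)^{d-1}$, for which $P(y,\cdot)-t$ has at least $l$ simple roots in $(0,1)$. Let $\xi_l$ be the $l$th such root. These sets and functions are semialgebraic. A change of variables in $x_d$ gives

$$\int_{[0,1]^d}G\,dx=\sum_l\int_{\mathbb R}\int_{(X_l)_{c,t}}\frac{G(y,\xi_l)}{|\partial_dP(y,\xi_l)|}\,dy\,dt.$$

Apply the claim to each $X_l$, with the functions $y_1,\dots,y_{d-1}$, $\xi_l$ and $1/|\partial_dP(y,\xi_l)|$. Take the union of the exceptional sets, and put

$$\Phi=\big(\Psi,\ \xi_l(c,t,\Psi)\big),\qquad J=\frac{|\det D_w\Psi|}{|\partial_dP(\Phi)|}.$$

The function $J$ is controlled. The coordinates of $\Phi$ are controlled and bounded by $1$. This gives the derivative bounds, and property 1 gives the integration formula. $\square$

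**Lemma B.3.** *Fix $\kappa>0$. For $j\ge0$, let $B_j$ be a subset of a Banach space that lies in a subspace of dimension at most $C2^j$ and in the ball of radius $A2^{-\kappa j}$ about zero. Then $\log N(\delta,\sum_jB_j)\lesssim(A/\delta)^{1/\kappa}$ for all $\delta>0$.*

**Proof.** If $\delta$ exceeds a large multiple of $A$, one ball suffices. Otherwise, choose $j_0\ge0$ with $A2^{-\kappa j_0}\asymp\delta$ such that the radii with $j>j_0$ sum to at most $\delta/4$. For $j\le j_0$, cover $B_j$ to accuracy $\delta2^{j-j_0-3}$. By the volumetric bound, the total entropy is at most

$$C\sum_{j\le j_0}2^j(1+j_0-j)\lesssim2^{j_0}\asymp(A/\delta)^{1/\kappa}.\qquad\square$$
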